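# Near-linear algorithms computing flat distances of every order between Radon measures on $\mathbb R$

Claude

*Autonomous unpublished manuscript*

**Abstract.** The flat distance of order $k$ between two measures is the norm of their difference in the dual of $W^{k,\infty}(\mathbb R)$. For $k=1$ it is the bounded Lipschitz distance. We show that, for every fixed $k$, this distance between measures with $n$ atoms can be computed to relative error $\varepsilon$ with $O(n\log^C(n/\varepsilon))$ operations, independently of the positions and masses of the atoms. Piecewise polynomial densities are allowed as well. At the same cost we interpolate $n$ data points by a function whose $W^{k,\infty}$ norm is within a factor $1+\varepsilon$ of the least possible. The algorithms are deterministic. They combine an adaptive mesh of polylogarithmic size per atom with a near-linear solver for convex programs on a chain.

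## 1. Introduction

Solutions of structured population models are Radon measures of varying mass. Particle schemes such as the Escalator Boxcar Train [4] approximate them by sums of Dirac masses, and the error is studied in the flat metric, the dual norm of $W^{1,\infty}$ [9]. Jabłoński and Marciniak-Czochra [10] showed how to compute this norm with $O(n\log n)$ operations. Their problem is dual to a total variation problem on a chain, which can be solved in time $O(n\log\log n)$ once the atoms are sorted [11]. Later work treats trees [15] and heuristics in higher dimension [16].

The flat metric, however, cannot detect convergence of a particle scheme beyond first order. Every measure with $n$ atoms is at flat distance at least $c/n$ from Lebesgue measure on $[0,1]$, as one sees by testing with the truncated distance to the atoms. Higher orders become visible only in weaker norms (compare [8]). In the dual of $W^{k,\infty}$, for instance, a composite Gauss rule has error $O(n^{-k})$. Measuring such errors requires a small *relative* error, since the distance is far below the total mass.

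The method of [10] does not extend to $k\ge2$. Its value functions become functions of $k$ variables, and the constraints between two atoms form a continuous control problem with state constraints. Extremals of such problems can switch infinitely often [14, 17]. If only the highest derivative is bounded, one obtains Zolotarev's metric [18], which has a closed form on the line but is infinite unless the first $k$ moments agree. Splines on a uniform grid lead to banded programs, solvable in near-linear time [5], but their size is a power of $1/\varepsilon$. For the related interpolation problem, Fefferman [6] obtains the factor $1+\varepsilon$ in every dimension, at a cost exponential in $1/\varepsilon$.

In this paper we solve both problems on the line, for every $k$, at a cost near-linear in $n$ and polylogarithmic in $1/\varepsilon$. We know of no earlier algorithm with this dependence on $\varepsilon$ for general $k$. The main step turns any admissible spline into a small mesh on which one can move halfway towards *every* admissible function. The second step is a solver for convex programs on a chain which, unlike that of [5], is deterministic and needs no explicit barrier.

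The paper is organized as follows. Section 2 defines the metrics and states the results. Section 3 constructs the mesh and the solver, and then gives the algorithm and its complexity.

## 2. Metrics of higher order on the spaces of Radon measures

### 2.1 Flat metric of order $k$

Fix integers $k\ge1$, $q\ge0$ and positive numbers $M_0,\dots,M_k$, and write $M=M_k$. All constants depend only on these parameters. Put
$$\|f\|=\max_{0\le j\le k}\|f^{(j)}\|_\infty/M_j .$$
A function $f\in W^{k,\infty}(I)$ is *admissible* on an interval $I$ if $\|f\|\le1$ there. A *spline* is a piecewise polynomial function in $W^{k,\infty}$ of bounded degree.

**Definition 2.1.** The flat distance of order $k$ between finite measures $\mu,\nu$ is
$$F_k(\mu,\nu)=\sup\Big\{\int f\,d(\mu-\nu):\ f\text{ admissible on }\mathbb R\Big\}.$$

This metric is scale-invariant and translation-invariant in the sense of [10]. For $k=1$ and $M_0=M_1=1$ it is the flat metric. By the Landau–Kolmogorov inequality, the variant which bounds only $f$ and $f^{(k)}$ is obtained by taking the intermediate $M_j$ large.

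### 2.2 Main results

We count arithmetic operations, comparisons and extractions of real roots of polynomials of bounded degree. In this model, a problem given by a first-order formula of bounded size over the reals is solved in $O(1)$ operations by quantifier elimination [2]. We call it a *bounded problem*.

Let $x_1<\dots<x_n$ and
$$\mu-\nu=\sum_{i=1}^n a_i\delta_{x_i}+\varrho\,dx ,$$
where $\varrho$ is a polynomial of degree less than $q$ on each $(x_i,x_{i+1})$ and vanishes outside $[x_1,x_n]$. Let $m$ be $n$ plus the length of the support of $\varrho$. For discrete measures, $q=0$ and $m=n$.

**Theorem 2.2.** *For $0<\varepsilon\le1/2$, a deterministic algorithm finds with $O(m\log^C(m/\varepsilon))$ operations a compactly supported admissible spline $f$ such that*
$$(1-\varepsilon)F_k(\mu,\nu)\le\int f\,d(\mu-\nu)\le F_k(\mu,\nu).$$

**Theorem 2.3.** *Given $y_1,\dots,y_n$ and $0<\varepsilon\le1/2$, a deterministic algorithm finds with $O(n\log^C(n/\varepsilon))$ operations a spline $f$ with $f(x_i)=y_i$ for all $i$ and*
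$$\|f\|\le(1+\varepsilon)\inf\{\|h\|:\ h\in W^{k,\infty}(\mathbb R),\ h(x_i)=y_i\text{ for all }i\}.$$

The exponent $C$ grows with $k$ and is not optimized. We make no claim about bit complexity or practical speed. For $k=1$ and discrete measures, the exact algorithms of [10, 11] remain preferable.

## 3. Approximations and computational algorithms

### 3.1 Reduction to bounded intervals

The following cut-off spends the slack that it has already created, and can therefore decrease at an exponentially growing rate. It is related to the gentle partitions of unity in [6].

**Lemma 3.1.** *For fixed $B>0$ and $0<\eta<1$ there is $L=O(\log(2/\eta))$ with the following property. Let $I_1,\dots,I_L$ be consecutive intervals, running to the right or to the left, and let $0<y\le1$. There is a monotone function $\chi\in C^k(\mathbb R)$, equal to $1$ before $I_1$, equal to $1-y$ after $I_L$, and polynomial of degree at most $2k+1$ on each $I_i$, such that for every $r\le k$ the bounds*
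$$|h^{(r)}|\le1,\qquad |h^{(s)}|\le B|I_i|^{r-s}\quad(0\le s<r)\qquad\text{on }I_i$$
*imply $|(\chi h)^{(r)}|\le1+\eta$ on $I_i$.*

*Proof.* Let $\psi$ be the polynomial of degree $2k+1$ which increases from $0$ to $1$ on $[0,1]$ and whose first $k$ derivatives vanish at both ends. On $I_i$, let $\chi$ pass from $1-y_{i-1}$ to $1-y_i$ along a rescaled copy of $\psi$. The Leibniz rule gives
$$|(\chi h)^{(r)}|\le 1-y_{i-1}+B'(y_i-y_{i-1}),$$
where $B'\ge1$ depends only on $B$ and $k$. Choose $y_i=\min\{y,\ \eta((1+1/B')^i-1)\}$. Then $B'(y_i-y_{i-1})\le y_{i-1}+\eta$, and $y_i=y$ after $O(\log(2/\eta))$ steps. ∎

Take $\eta=\varepsilon/2$, $y=1$, $B=\max_{s,r}M_s/M_r$ and intervals of length one. Let $\Omega$ be the closed $L$-neighbourhood of $\{x_1,\dots,x_n\}\cup\operatorname{supp}\varrho$. A function admissible on a component of $\Omega$ can be cut off in the two margins of length $L$. By the lemma with $h=f/M_r$, the result extends by zero to a function of norm at most $1+\varepsilon/2$. It therefore suffices to maximize $\int f\,d(\mu-\nu)$ on each component separately, to relative error $\varepsilon/2$.

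Fix $\ell_0\le1$ such that
$$M_{j+1}\ell_0\le M_j/4,\qquad 16M\ell_0\le M_j/4\qquad(0\le j<k).\tag{1}$$
We divide $\Omega$ into $O(m\log(1/\varepsilon))$ *basic intervals* of length at most $\ell_0$, with all $x_i$ among their endpoints.

### 3.2 Reduction to splines with few pieces

Write $Jf=(f,f',\dots,f^{(k-1)})$. The *data* of $f$ on $I=[a,b]$ are
$$D_If=\Big(Jf(a),\ \big(\textstyle\int_I t^if\,dt\big)_{0\le i<q},\ Jf(b)\Big).$$
Replacing $f$ on a subinterval by a function with the same data there preserves $D_If$. The objective depends only on the data on the basic intervals.

A *bound* is a pair $\alpha=(j,\pm)$ with $0\le j<k$. Its *slack* is $s_\alpha=M_j\mp f^{(j)}$, and its *order* is $r=k-j$. An admissible function has $s_\alpha\ge0$ and $|s_\alpha^{(r)}|\le M$. If $|f^{(k)}|,|\tilde f^{(k)}|\le M$ and $Jf(a)=J\tilde f(a)$, Taylor's formula gives
$$|s_\alpha(f)-s_\alpha(\tilde f)|\le2M|I|^r\quad\text{on }I.\tag{2}$$

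**Definition 3.2.** The bound $\alpha$ is *$A$-idle* on $I$ if $\min_I s_\alpha\ge AM|I|^r$. It is *$A$-tame* on $I$ if $\max_I s_\alpha\ge AM|I|^r$.

Idleness implies tameness and passes to subintervals.

The next lemma is a classical fact about perfect splines (see [12]). We include its proof.

**Lemma 3.3.** *Let $r\ge1$ and $M'>0$. Consider the functions on $[a,b]$ with $|g^{(r)}|\le M'$ and with prescribed values of $g,\dots,g^{(r-1)}$ at both ends. If this class is not empty, it has a pointwise largest member $G$, called its envelope. Moreover $|G^{(r)}|=M'$ a.e., and $G^{(r)}$ changes sign at most $r$ times.*

*Proof.* Let $G$ maximize $\int g$ in the class, and put $v=G^{(r)}$. Then $v$ maximizes $\int v\,(b-t)^r$ subject to $|v|\le M'$ and to prescribed moments of degree less than $r$. Separation in $\mathbb R^{r+1}$ gives $v=M'\operatorname{sign}Q$, where $Q\ne0$ is the sum of $\lambda(b-t)^r$, $\lambda\ge0$, and a polynomial of lower degree.

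If $v$ changes sign fewer than $r$ times, it is $M'$ times the sign of a polynomial of degree less than $r$. It is then determined by its moments, and the class has one element.

Otherwise $v=(-1)^rM'\operatorname{sign}\prod_{i=1}^r(t-t_i)$. Given a continuous $w\ge0$, let $W$ solve $W^{(r)}=(-1)^rw$ with $W(t_i)=0$ for all $i$. The interpolation remainder formula gives $Wv\ge0$. For every $g$ in the class we also have $(G-g)^{(r)}v\ge0$. Hence $\int w(G-g)=\int W(G-g)^{(r)}\ge0$, and so $G\ge g$. ∎

**Lemma 3.4.** *Let $f$ be admissible on $I$, with all bounds $4$-tame and with $|f^{(k)}|\le M'$, where $0<M'\le M$. Then some admissible spline $\tilde f$ of degree at most $k$, with $O(1)$ pieces, satisfies $D_I\tilde f=D_If$ and $|\tilde f^{(k)}|\le M'$.*

*Proof.* Consider the admissible functions with the data of $f$ and with $k$-th derivative bounded by $M'$. They form a compact set in $C^{k-1}(I)$. Let $\tilde f$ maximize on it the integral of the $q$-fold primitive $\tilde f^{[q]}$, taken from the left end of $I$.

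By (2), each slack of $\tilde f$ of order $r$ has maximum at least $2M|I|^r$. It thus has fewer than $r$ zeros, since $r$ zeros would bound it by $M|I|^r$. Altogether the slacks have at most $2k^2$ zeros.

Let $I'$ be a closed subinterval containing none of them. Let $G$ be the envelope on $I'$, of order $k+q$ and with bound $M'$, for the end values of $\tilde f^{[q]}$. For small $\tau>0$, adding $\tau(G^{(q)}-\tilde f)$ on $I'$ preserves the data and all constraints. Maximality forces $G=\tilde f^{[q]}$ on $I'$. Consequently, between consecutive zeros, $|\tilde f^{(k)}|=M'$ and $\tilde f^{(k)}$ has at most $k+q$ sign changes. ∎

We next treat intervals on which one bound may be touched arbitrarily often. Two constructions will be used both here and in Section 3.3.

**Competitors.** Suppose that $f$ is admissible on $I=[a,b]$ and that all bounds except $\alpha=(j,\pm)$ are $A$-idle, with $A\ge4$. Put $g=s_\alpha$ and $r=k-j$. A *competitor* is a function $\tilde g\ge0$ with $|\tilde g^{(r)}|\le M$ which agrees with $g$ up to order $r-1$ at both ends of $I$.

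A competitor determines $\tilde f$ through $s_\alpha(\tilde f)=\tilde g$ and $J\tilde f(a)=Jf(a)$. By (2), $\tilde f$ is admissible and its other bounds are $(A-2)$-idle. Integration by parts shows that $D_I\tilde f$ is an affine function of the *moments*
$$\int_I p\,\tilde g,\qquad \deg p<j+q,$$
and that it equals $D_If$ exactly when these moments equal those of $g$.

**Peeling.** Suppose in addition that $g>0$. Call a subinterval $I'$ *balanced* if $\max_{I'}g=16M|I'|^r$. By continuity, an interval on which $\alpha$ is not $16$-tame begins and ends with balanced proper subintervals. (Similar stopping intervals are used for nonnegative interpolation in [7].)

To *peel* an interval, remove $L$ balanced intervals successively from the left and then $L$ from the right, stopping early if $\alpha$ is $16$-tame on what remains. There are two outcomes:

* (a) a partition into at most $2L$ intervals on which $\alpha$ is $16$-tame;
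* (b) two groups of $L$ balanced intervals, with a middle interval between them.

If $0\le h\le18M|I'|^r$ and $|h^{(r)}|\le M$ on $I'$, the standard interpolation inequality gives $|h^{(s)}|\le C M|I'|^{r-s}$ for $s<r$. Lemma 3.1 therefore applies on balanced intervals to $h/M'$, with a fixed $B$, whenever $|h^{(r)}|\le M'$ and $M/2\le M'\le M$.

Call a function *simple* on $I$ if it is an admissible spline of degree at most $3k+1$ with at most $m_0$ pieces. The constant $m_0$ is chosen to exceed the numbers of pieces produced in Lemma 3.4 and in the next proof. The knots are free. Simple functions form a compact subset of $C^{k-1}(I)$. Put
$$K_I=\operatorname{conv}\{D_If:\ f\text{ simple on }I\}.$$
This set is compact, convex and symmetric about $0$. By Carathéodory's theorem it is described by a first-order formula of bounded size.

**Lemma 3.5.** *Let $f$ be admissible on $I$, with $|f^{(k)}|\le3M/4$. Suppose that $s_\alpha>0$ on $I$ and that all bounds other than $\alpha$ are $4$-idle. Then $D_If\in K_I$.*

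*Proof.* By compactness and separation in the space of moments, it suffices to find, for each polynomial $p$ of degree less than $j+q$, a competitor with $\tilde f$ simple and $\int p\tilde g\ge\int pg$. Divide $I$ into at most $k+q$ intervals on which $p$ does not change sign.

Where $p\ge0$, let $\tilde g$ be the envelope for the end values of $g$, with bound $M$.

On each remaining interval $p\le0$. Peel it, with $L$ chosen for $\eta=1/3$. On each tame interval obtained, balanced ones included, replace $f$ by the spline of Lemma 3.4 with $M'=3M/4$. This preserves $\int pg$, and in case (a) we are done.

In case (b), by (2), the new slack is at most $18M|I'|^r$ on each balanced interval $I'$. Multiply it on both groups by the cut-offs of Lemma 3.1 with $y=1$, directed towards the middle, and put $\tilde g=0$ on the middle interval. The result is nonnegative, has the right end values, and satisfies $|\tilde g^{(r)}|\le\frac43\cdot\frac34M=M$. Since $p\le0$, the multiplication does not decrease the integral against $p$.

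The resulting $\tilde f$ has degree at most $3k+1$ and a bounded number of pieces. ∎

### 3.3 Computing the mesh

For a partition $\mathcal T$, let $\mathcal S(\mathcal T)$ consist of the functions in $W^{k,\infty}$ whose restriction to each cell is a convex combination of simple functions. This set is convex, consists of admissible functions, and grows when $\mathcal T$ is refined.

Call an interval *good* for an admissible $f$ if one of the following holds on it:

* all bounds are $8$-tame;
* $|f^{(k)}|\le M/2$, one bound has positive slack, and all other bounds are $8$-idle.

If $f^*$ is admissible, each slack of $(f+f^*)/2$ is at least half of the corresponding slack of $f$. Lemmas 3.4 and 3.5 therefore give
$$I\text{ good for }f\quad\Longrightarrow\quad D_I\tfrac{f+f^*}2\in K_I\ \text{ for every admissible }f^*.\tag{3}$$

**Lemma 3.6.** *Let $\|f\|\le1-\delta$ on an interval of length at most $1$, where $0<\delta\le1/2$. Let $g$ be a slack of order $r$. Suppose that for some $1\le s\le r$ the derivative $g^{(s)}$ has constant sign and $|g^{(s)}|\ge c>0$. Then the interval can be divided into $O_c(\log(1/\delta))$ intervals on which this bound is $16$-idle. The assumption on $\|f\|$ may be replaced by $g\ge\delta\min_jM_j$.*

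*Proof.* Let $\Gamma$ consist of the endpoints and the zeros of $g',\dots,g^{(s-1)}$. By Rolle's theorem, $\Gamma$ has $O(1)$ points. Put $d(t)=\operatorname{dist}(t,\Gamma)$.

Between consecutive points of $\Gamma$, each $g^{(i)}$ with $i<s$ is monotone and of constant sign. Integrate $g^{(i+1)}$ from $t$ over a length $d(t)/2$, in the direction in which $|g^{(i)}|$ decreases. Downward induction on $i$ gives $|g^{(i)}(t)|\ge c_i\,d(t)^{s-i}$.

Thus $g(t)\ge c'\max\{d(t)^r,\delta\}$. Any interval shorter than a small multiple of $\max\{\text{its distance from }\Gamma,\ \delta^{1/r}\}$ is then $16$-idle. A subdivision graded geometrically towards $\Gamma$ has the stated size. ∎

The following proposition is the main step. The size of its partition does not depend on the number of pieces of $f$, so the meshes do not grow under iteration.

**Proposition 3.7.** *Let $I$ be a basic interval, and let $f$ be a spline on $I$ with $\kappa$ pieces and $\|f\|\le1-\delta$, where $0<\delta\le1/2$. With $(\kappa+\log(1/\delta))^{O(1)}$ operations one can find a partition $\mathcal T$ of $I$ into $O(\log^2(1/\delta))$ cells with the following property. For every admissible $f^*$, some function in $\mathcal S(\mathcal T)$ has the same data on $I$ as $(f+f^*)/2$.*

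*Proof.* **Step 1: isolating one bound.** Write $I=[a,b]$. By (1), each $f^{(i)}$ with $i<k$ varies by at most $M_i/4$ on $I$. If $|f^{(i)}(a)|<M_i/2$ for all $i<k$, then all bounds are $16$-idle, and (3) applies to $I$ itself.

Otherwise, let $j<k$ be the largest index with $|f^{(j)}(a)|\ge M_j/2$. Let $\alpha=(j,\pm)$ carry the sign of $f^{(j)}(a)$. The opposite bound and all bounds on higher derivatives are $16$-idle on $I$.

For $i<j$, the $(j-i)$-th derivative of $M_i\mp f^{(i)}$ has constant sign and modulus at least $M_j/4$. Applying Lemma 3.6 and taking a common refinement, we divide $I$ into $O(\log(1/\delta))$ *blocks* on which every bound except $\alpha$ is $16$-idle.

It remains to treat one block $Z$ using $O(\log(1/\delta))$ cells. Put $g=s_\alpha\ge\delta M_j$. For every competitor on $Z$, the other bounds are $14$-idle, so goodness depends only on the competitor itself.

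**Step 2: a preliminary partition.** Divide each polynomial piece of $f$ in $Z$ into $O(1)$ intervals on which either $|f^{(k)}|\le M/2$, or $f^{(k)}$ has constant sign and modulus at least $M/2$. Intervals of the first kind are good. To the others apply Lemma 3.6 with $s=r$. This gives a partition $\mathcal P$ of $Z$ into $O(\kappa\log(1/\delta))$ good intervals.

**Step 3: raising and lowering.** On any subinterval of $Z$ we define functions $g^-\le g\le g^+$. They agree with $g$ up to order $r-1$ at its ends, are positive, and have $r$-th derivative bounded by $M$. Each comes with a partition into $O(\log(1/\delta))$ good intervals.

Let $g^+$ be the envelope with bound $M$. It has at most $r+1$ pieces, and Lemma 3.6 applies on each of them with $s=r$.

To define $g^-$, peel the subinterval, with $L$ chosen for $\eta=\delta$. In case (a), put $g^-=g$. In case (b), multiply $g$ by the cut-offs of Lemma 3.1 with $y=1/2$, so that $g^-=g/2$ on the middle interval. The $r$-th derivative is at most $(1+\delta)(1-\delta)M\le M$. On the balanced intervals $\alpha$ remains $8$-tame. On the middle interval the $r$-th derivative is at most $M/2$. Hence all these intervals are good.

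**Step 4: restoring the moments.** A *pattern* $\pi$ consists of at most $k+q$ marked intervals of $\mathcal P$, together with a sign for each maximal run of unmarked intervals. Let $g_\pi$ equal $g$ on the marked intervals, and $g^+$ or $g^-$ on each run according to its sign. This is a competitor. The corresponding function $f_\pi$ has a partition $\mathcal T_\pi$ into $O(\log(1/\delta))$ good intervals.

Let $p\ne0$ have degree less than $j+q$. For each root of $p$ in $Z$, mark an interval containing it, and give each run the sign of $p$. For this pattern $\int_Zp\,g_\pi\ge\int_Zp\,g$.

By separation, the moment vector of $g$ lies in the convex hull of the finitely many moment vectors of the $g_\pi$. (If $j+q=0$, any one pattern will do.) By Carathéodory's theorem there are at most $k+q$ patterns and convex weights $\theta_\pi$ with
$$D_Zf=\sum_\pi\theta_\pi D_Zf_\pi.$$
Let $\mathcal T$ be, on $Z$, the common refinement of their partitions.

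Given $f^*$, apply (3) on each cell of $\mathcal T_\pi$. This yields a function in $\mathcal S(\mathcal T_\pi)\subset\mathcal S(\mathcal T)$ with the same data on $Z$ as $(f_\pi+f^*)/2$. The combination of these functions with weights $\theta_\pi$ has the data of $(f+f^*)/2$.

**Cost.** An envelope is found by a bounded problem. A balanced interval, or a set $\Gamma$, is found by scanning the pieces of $f$. There are $(\kappa\log(2/\delta))^{O(1)}$ patterns, each giving an explicit piecewise polynomial. The weights are found by trying all sets of at most $k+q$ patterns. ∎

### 3.4 Convex programs on a chain

Maximizing $\int f\,d(\mu-\nu)$ over $\mathcal S(\mathcal T)$ is a problem of the following form. The dimensions $e$ and $d$ are fixed. We are given compact convex sets $K_1,\dots,K_N\subset\mathbb R^e\times\mathbb R^{d-2e}\times\mathbb R^e$, symmetric about $0$ and described by formulas of bounded size. We seek
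$$V=\max\Big\{c(u)=\sum_{i=1}^N\langle c_i,u_i\rangle:\quad u_i=(z_{i-1},w_i,z_i)\in K_i\Big\}.\tag{4}$$
A sequence $(u_i)$ whose adjacent end components agree, as in (4), is called *consistent*.

**Proposition 3.8.** *For $0<\delta\le1/2$, a feasible point of (4) with $c(u)\ge(1-\delta)V$ can be found deterministically with $O(N\log^C(N/\delta))$ operations.*

We use the universal barrier of Nesterov and Nemirovskii [13]. Steps are measured in an $\ell^1$ norm and gradients are updated lazily, as in the flow algorithm of Chen et al. [3]. Directions are found in a tree of small approximating polytopes, built in the manner of [1].

#### 3.4.1 The barrier

Regard each $K=K_i$ as a convex body in its linear span, of dimension $d'\le d$. (If $K=\{0\}$, the variable is fixed and no barrier is needed.) For an interior point $u$, put
$$P_u=\{y:\langle y,u'-u\rangle\le1\text{ for all }u'\in K\},\qquad \phi(u)=\log\operatorname{vol}P_u,\qquad \|h\|_u=\max_{y\in P_u}|\langle y,h\rangle|.$$
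All displacements $h$ lie in the span of $K$. If $\|h\|_u<1$, then $u+h$ is interior.

**Lemma 3.9.** *The function $\phi$ attains its minimum at $0$. For $\|h\|_u\le1/2$, every $v$, and every $u'\in K$,*
$$|\langle\nabla\phi(u),v\rangle|\le(d+1)\|v\|_u,\qquad|\langle\nabla\phi(u+h)-\nabla\phi(u),v\rangle|\le C_0\|h\|_u\|v\|_u,\tag{5}$$
$$\langle\nabla\phi(u),u'-u\rangle\le d+1-\|u'-u\|_u.\tag{6}$$
*A vector $\tilde\nabla$ with $|\langle\tilde\nabla-\nabla\phi(u),v\rangle|\le\|v\|_u/16$ for all $v$ can be found with $O(1)$ operations.*

*Proof.* The map $y\mapsto y/(1-\langle y,h\rangle)$ sends $P_u$ onto $P_{u+h}$. Hence, for $Y$ uniformly distributed in $P_u$,
$$\phi(u+h)=\phi(u)+\log\mathbb E\,(1-\langle Y,h\rangle)^{-d'-1}.$$
This shows that $\phi$ is convex. It is also even, so it is minimal at $0$. Differentiation gives $\nabla\phi(u)=(d'+1)\mathbb EY$ and (5).

The affine function $X(y)=1-\langle y,u'-u\rangle$ is nonnegative on $P_u$, and $X(0)=1$. Therefore $\|u'-u\|_u\le\max X$. The centroid inequality for convex bodies gives $\max X\le(d'+1)\mathbb EX$, and (6) follows.

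For a small constant $\xi_0$, there is a polytope $Q\subset P_u$ with boundedly many vertices such that $P_u\subset Q+\xi_0(P_u-P_u)$. Finding it is a bounded problem. Putting $P_u$ in John's position shows that the centroids of $Q$ and $P_u$ differ by an element of $O(\xi_0)(P_u-P_u)$. Take $\tilde\nabla$ to be $d'+1$ times the centroid of $Q$. ∎

#### 3.4.2 The algorithm

Fix $\beta\le1/4$ with $2C_0\beta\le1/16$. For a parameter $t>0$, let
$$\Phi_t(u)=\sum_i\phi_i(u_i)-t\,c(u).$$
Besides the current point $u$, we keep interior reference points $\bar u_i$ with $\|u_i-\bar u_i\|_{\bar u_i}\le\beta$. They need not be consistent. With $\tilde\nabla_i$ computed at $\bar u_i$, put
$$|h|=\sum_i\|h_i\|_{\bar u_i},\qquad\gamma(h)=\sum_i\langle\tilde\nabla_i-tc_i,h_i\rangle.$$
A *move* is a consistent displacement $h$ with $|h|\le1$. Section 3.4.3 maintains a move whose slope $\gamma(h)$ is at most half of the minimal slope. The minimal slope is nonpositive.

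If this move has $\gamma(h)\le-1/4$, we replace $u$ by $u+\beta h$. Along this step each $u_i$ stays within local distance $2\beta$ of $\bar u_i$. By (5), $\Phi_t$ changes by at most
$$\beta\big(-\tfrac14+\tfrac1{16}+2C_0\beta\big)\le-\beta/8.$$

Otherwise we end the current *phase* and double $t$. At that moment $\gamma(h)\ge-|h|/2$ for all consistent $h$. Take $h=u^*-u$, with $u^*$ optimal. By (5) and (6),
$$\langle\nabla\phi_i(\bar u_i),h_i\rangle\le2(d+1)-\|h_i\|_{\bar u_i}.$$
Summing over $i$ gives
$$-\tfrac12|h|\le\gamma(h)\le2(d+1)N-\tfrac{15}{16}|h|-t\,(V-c(u)).$$
Thus, at the end of each phase,
$$t\,(V-c(u))\le2(d+1)N.\tag{7}$$

We start at $u=\bar u=0$, where the local norms are the gauges of the $K_i$. Using the data structure once with $\gamma=-c$, we obtain a move of value $s$ with $s\le V\le2Ns$. If $s=0$, we stop. Otherwise we begin with $t=1/s$. By (7), the relative error is at most $\delta$ after $O(\log(N/\delta))$ phases.

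In each phase, $t$ times the increase of $c$ is $O(N)$, by (7) for the preceding phase or by the initial choice of $t$. The changes of $\sum\phi_i$ telescope over the phases, and this sum starts at its minimum. The total decrease of the potentials is therefore $O(N\log(N/\delta))$, and so is the number of steps.

#### 3.4.3 The data structure

Take a balanced binary tree of height $H=O(\log(2N))$ over the indices $1,\dots,N$. Moves and slopes at a node $v$ are defined as above, using only the indices below $v$. The *summary* of such a move consists of its two outer end components and its slope. The summaries of all moves at $v$ form a symmetric convex set $\Sigma_v\subset\mathbb R^{2e+1}$.

Each node stores a list of $(H+1)^{O(1)}$ moves, closed under change of sign. If $v$ has height $i$, their summaries span a convex hull containing
$$\tfrac34(1-\xi)^i\,\Sigma_v,\qquad \xi=\frac1{4(H+1)}.$$
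At the root this factor exceeds $1/2$, so the listed move of least slope is the one required in Section 3.4.2.

**Constructing the lists.** At a leaf, $O(1)$ moves suffice, and finding them is a bounded problem.

At an internal node, consider the nonnegative combinations of the listed moves of the two children which have total weight at most $1$ and agree at the common end. Each such combination is a move. Their summaries form a symmetric polytope $Q$. If the children have approximation factor $\lambda$, then $Q\supset\lambda\Sigma_v$: split a move into its two halves and represent $\lambda$ times the summary of each half. The vertices of the set of weights have at most $e+1$ nonzero entries, so they can be enumerated with $(H+1)^{O(1)}$ operations.

To shorten the resulting list, choose among its summaries a basis of their span of maximal volume. All summaries then have coordinates in $[-1,1]$. Keep one move, and its negative, from each occupied cube of a grid of mesh $\xi/(2e+1)$. The convex hull $Q'$ of the retained summaries satisfies $Q\subset Q'+\xi Q$. Comparing support functions gives $(1-\xi)Q\subset Q'$. Each retained move is stored as a combination of the children's moves.

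**Applying steps.** Each node carries a pending nonnegative combination of its listed moves. Its total weight is called its *load*. The current $u_i$ is $\bar u_i$ plus the $i$-th components of all pending combinations on the path from the root to leaf $i$. A step adds a combination of weight $\beta$ at the root.

To *push* a node means to express its pending combination through the children's lists and pass it to them. This preserves $u$ and does not increase the total load.

After each step we repeat the following while some node has load above $\beta/(H+1)$.

* If the node is internal, push it.
* If it is leaf $i$, push all its ancestors from the top down. Then set $\bar u_i=u_i$, clear the leaf, and recompute $\tilde\nabla_i$ and the lists on its path.

Lists change only at nodes of zero load, so all pending combinations remain valid. On termination every path carries load at most $\beta$. This is the required bound on $\|u_i-\bar u_i\|_{\bar u_i}$.

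#### 3.4.4 Complexity

Consider the sum over all nodes of load times (height $+1$). A step increases it by $\beta(H+1)$, and each repetition above decreases it by at least $\beta/(H+1)$. On average there are thus at most $(H+1)^2$ repetitions per step, and each costs $(H+1)^{O(1)}$ operations.

At the end of a phase we push all loads down and rebuild the tree, at cost $N(H+1)^{O(1)}$. Together with the bounds on the numbers of steps and phases, this proves Proposition 3.8. ∎

### 3.5 Computing the flat distance of order $k$

#### 3.5.1 The algorithm

We alternate between Propositions 3.7 and 3.8. Each round removes about half of the remaining error. This is a form of the familiar boosting of a constant-factor approximation (compare [19]).

If $\mathcal T$ refines the basic intervals of a component of $\Omega$, maximization over $\mathcal S(\mathcal T)$ is problem (4) with the sets $K_I$, $I\in\mathcal T$. From a feasible point we recover a spline in $\mathcal S(\mathcal T)$ with $O(1)$ pieces per cell, by solving one bounded problem in each cell.

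#### 3.5.2 Pseudocode

```
Input: mu - nu and an accuracy eps

FLAT-DISTANCE-OF-ORDER-K
  delta <- eps/16
  for each component of Omega do
      f <- 0
      repeat ceil(log2(4/eps)) times
          T <- union, over the basic intervals of the component, of
               the partitions of Proposition 3.7 for (1 - delta) f
          f <- maximizer over S(T), to relative error delta
               (Proposition 3.8)
      cut f off in both margins and divide it by 1 + eps/2
  return the sum of these functions and its integral against mu - nu
```

#### 3.5.3 Correctness and complexity

*Proof of Theorem 2.2.* Fix a component of $\Omega$. Let $f^*$ be a maximizer among the functions admissible on it, with value $V$. Let $v_i$ be the value after round $i$, so that $v_0=0$.

By Proposition 3.7, the next set $\mathcal S(\mathcal T)$ contains a function with the same data as $((1-\delta)f+f^*)/2$ on every basic interval. Hence
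$$v_{i+1}\ge(1-\delta)\,\frac{(1-\delta)v_i+V}2\ge\frac{v_i+V}2-2\delta V.$$
It follows that $V-v_i\le(2^{-i}+4\delta)V$, which is at most $\varepsilon V/2$ after the last round.

The sum of the values $V$ over all components is at least $F_k(\mu,\nu)$. By Section 3.1 the output is admissible on $\mathbb R$, and its value is at least
$$\frac{1-\varepsilon/2}{1+\varepsilon/2}\,F_k(\mu,\nu)\ge(1-\varepsilon)F_k(\mu,\nu).$$

In every round, both $\mathcal T$ and the new spline have $O(\log^2(1/\varepsilon))$ pieces per basic interval. The chains therefore have total length $O(m\log^3(1/\varepsilon))$. There are $O(\log(1/\varepsilon))$ rounds, and Propositions 3.7 and 3.8 give the stated cost. ∎

*Proof of Theorem 2.3.* Take $q=0$ and $\varrho=0$. On a component of $\Omega$ where all $y_i$ vanish, use $f=0$. On any other component, maximize $\tau$ over the pairs $(f,\tau)$ with $f$ admissible and $f(x_i)=\tau y_i$ at the points of the component. The maximum $\tau^*$ is the reciprocal of the least norm of an interpolant on that component.

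Append $\tau$ to every $z_i$ in (4). Add to each set $K_I$ the equality of its two copies of $\tau$, the interpolation conditions at its endpoints, and the bound $|\tau|\le M_0/\max|y_i|$, with the maximum taken over the component. The sets remain compact, convex and symmetric.

Proposition 3.7 preserves the values at all $x_i$. The same iteration therefore yields a feasible pair with $\tau\ge(1-\varepsilon/2)\tau^*$. After the cut-off, $f/\tau$ is an interpolant of norm at most
$$\frac{1+\varepsilon/2}{(1-\varepsilon/2)\,\tau^*}\le\frac{1+2\varepsilon}{\tau^*}.$$
Adding these functions over the components and replacing $\varepsilon$ by $\varepsilon/2$ completes the proof. ∎
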